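# World Models from Optimal Agents: Inverting the Bellman Equation when the Policy Depends on the Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher et al. (2026) showed that $Q$-values for sufficiently many goals determine the transition kernel $P$. For stochastic dynamics on a continuous state space, they require one policy shared by all goals, and conjecture that this restriction can be lifted. We decide the conjecture for optimal agents. With Gaussian goals on a convex state space $\mathcal S\subseteq\mathbb R^d$, the $Q$-values identify every kernel *if and only if* the agent is entropy-regularised and $\mathcal S\ne\mathbb R^d$. With indicator goals the conjecture is false, with or without termination. In both cases, countably many small random perturbations of one reward restore identifiability for every kernel. We also strengthen their main theorem on finite MDPs. Its error bound involves an uncontrolled condition number, which we replace by an explicit polynomial in $|\mathcal S|$ for $|\mathcal S|-1$ noisy goals, uniformly in $P$. For kernels with at most $N$ unknown successors, we reduce the number of goals from $2N-1$ to $N$. Both counts are optimal.

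## 1 Introduction

Different environments can produce the same value function [2], so an agent that has solved one task may know little about its dynamics. Letcher et al. [1] showed that many tasks remove this ambiguity. Each goal $g$ supplies a known function $m_g$ whose expectation under the unknown distribution $P(s,a)$ is $Q(s,a,g)$, and enough expectations determine a distribution.

If all goals share a policy, then every $m_g$ is the image of the reward $r_g$ under the same invertible operator, so rich rewards give rich test functions. But an agent that pursues its goals changes its policy with $g$, and this can destroy information. For example, take two rooms of three states each, where the agent can step to any state of the opposite room. With $\gamma=1/2$ and termination at the goal, $m_g(s)=2^{-\mathrm{dist}(s,g)}$. This averages to $1/2$ over either room, wherever $g$ lies. Optimal values therefore cannot distinguish a uniform jump into one room from a uniform jump into the other.

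This effect limits [1] in two places. Their finite-state error bound contains a condition number that is controlled only for a shared policy. Their stochastic continuous-state theorems assume a shared policy, with the general case left as a conjecture. We therefore ask:

> *When do the values of an agent that optimises each goal still determine its environment?*

**In finite spaces**, we show that adding noise to any $|\mathcal S|-1$ rewards makes the inverse problem polynomially well conditioned with high probability, and we find the optimal goal counts (Theorem 1).

**In continuous spaces**, we prove the conjecture for Gaussian goals and entropy-regularised agents whenever $\mathcal S$ lies in a half-space, for instance when it is bounded. There are no exceptional kernels, discount factors or temperatures. The conjecture fails for greedy agents on a line segment, and at every temperature on $\mathbb R^d$ (Theorem 2). It also fails for indicator goals (Theorem 3).

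**As a remedy**, we show that randomly perturbed goals identify every kernel on every Borel state space, even for greedy agents (Theorem 4). Section 5 discusses earlier work, and the appendices contain the proofs.

## 2 Background

**Goal-conditioned MDPs.** We use the model of [1]. The state space $\mathcal S$ is finite or a Borel subset of $\mathbb R^d$, the action set $\mathcal A$ is finite, $P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$ is a Markov kernel, and $\gamma\in(0,1)$. Let $\mathcal B$ be the space of bounded Borel functions on $\mathcal S$. Each goal $g\in\mathcal G$ has a reward $r_g\in\mathcal B$ and a Borel termination function $D_g:\mathcal S\to\{0,1\}$, with $D_g\equiv1$ meaning no termination. We drop the subscript on $D$ when the goal is clear.

Write $\langle\eta,h\rangle=\int h\,d\eta$ and $(Ph)(s,a)=\langle P(s,a),h\rangle$. For a policy $\pi$, set
$$
(T^\pi h)(s)=D(s)\sum_a\pi(a\mid s)(Ph)(s,a),\qquad H^\pi=(I-\gamma T^\pi)^{-1}=\sum_{t\ge0}(\gamma T^\pi)^t .
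$$
The operator $H^\pi$ is positive and has norm at most $1/(1-\gamma)$. The action values of $\pi$ for the reward $r$ are $PH^\pi r$.

**Optimal agents.** For $q\in\mathbb R^{\mathcal A}$ and a temperature $\alpha>0$, let
$$
\Lambda_\alpha(q)=\alpha\log\Big(\frac1{|\mathcal A|}\sum_a e^{q_a/\alpha}\Big),\qquad \Lambda_0(q)=\max_a q_a .
$$
For $\alpha\ge0$, let $\Phi(r)=\Phi_\alpha(r)$ be the unique solution in $\mathcal B$ of
$$
m=r+\gamma D\,\Lambda_\alpha(Pm). \tag{1}
$$
The right side is a $\gamma$-contraction in $m$ [3]. Hence $\Phi(0)=0$ and $\Phi$ is $1/(1-\gamma)$-Lipschitz. Let $\pi_r$ be the softmax of $P\Phi(r)/\alpha$ if $\alpha>0$, and the uniform distribution on maximising actions if $\alpha=0$. In particular, $\pi_0$ is the uniform policy.

An **$\alpha$-optimal agent** follows $\pi_{r_g}$ for goal $g$. It stores $Q_g=Pm_g$, where either

- $m_g=\Phi(r_g)$ (**regularised values**), or
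- $m_g=H^{\pi_{r_g}}r_g$ (**ordinary values**, as in [1]).

For a greedy agent ($\alpha=0$), both conventions give $Q^\star$.

**Identifiability.** In each case $m_g=r_g+\gamma D_gV_g$, where $V_g$ is $\Lambda_\alpha(Q_g)$ or the policy average of $Q_g$. So the *Bellman family* $\{m_g\}$ can be computed from the agent, and
$$
Q_g(s,a)=\langle P(s,a),m_g\rangle\qquad\text{for all }s,a,g. \tag{2}
$$
As in [1], $\exists!P(Q)$ means that no other kernel satisfies (2). We call a family of functions **determining** if the only finite signed measure that annihilates it is zero. A determining Bellman family implies $\exists!P(Q)$.

## 3 Freezing the Policy

Given a finite signed measure $\eta$ and one policy $\pi$, define the discounted occupancy measure $\eta^\pi$ by
$$
\langle\eta^\pi,h\rangle=\langle\eta,H^\pi h\rangle\quad(h\in\mathcal B).\qquad\text{Then}\quad\eta^\pi=0\implies\eta=0, \tag{3}
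$$
because $H^\pi$ is onto. This is the mechanism behind the shared-policy theorems of [1]. We give two ways of reaching it when the policy varies. The first is the standard envelope principle [4]: to first order in the reward, an optimal policy can be treated as fixed.

**Lemma 1 (Envelope).** *For $\alpha\ge0$ and $r,r'\in\mathcal B$, we have $\Phi(r')\ge\Phi(r)+H^{\pi_r}(r'-r)$ pointwise. In particular, $r\mapsto\Phi(r)(s)$ is convex.*

The second requires regularisation. When the reward is weak, the agent acts almost uniformly.

**Lemma 2 (Weak Rewards).** *For $\alpha>0$ there is $C=C(\alpha,\gamma)$ such that, whenever $\|r\|_\infty\le1$, both $\Phi(r)$ and $H^{\pi_r}r$ lie within $C\|r\|_\infty^2$ of $H^{\pi_0}r$ in the supremum norm.*

A Gaussian goal far from $\mathcal S$ is a weak reward, so Lemma 2 freezes the policy for distant goals. A greedy policy ignores the scale of the reward, and on $\mathbb R^d$ no goal is distant. Theorem 2 shows that identifiability can fail in both of these cases.

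## 4 Theoretical Results

Table 1 compares our results with those of [1]. All kernels may be stochastic.

**Table 1:** Identifiability of $P$ from $Q$-values.

| State space | Goals | Letcher et al. [1] | This paper |
|---|---|---|---|
| $n$ states | Generic | $n$ goals ($n-1$ for fixed policies) | $n-1$ goals, optimal (Thm 1a) |
| $n$ states, $N$-local | Generic | $2N-1$ goals | $N$ goals, optimal (Thm 1b) |
| $n$ states, approximate $Q$ | Noisy | Error factor $\lVert M^+\rVert_1$ | Error factor $O(n^2\sqrt{\log n})$ (Thm 1c) |
| Continuous, convex | Gaussian | Shared policy | Optimal agents, iff $\alpha>0$ and $\mathcal S\ne\mathbb R^d$ (Thm 2) |
| Continuous | Indicator | Shared policy | False for optimal agents (Thm 3) |
| Continuous | Perturbed | Not treated | Optimal agents, all $\alpha\ge0$ (Thm 4) |

### 4.1 Finite Space

Let $n=|\mathcal S|\ge2$ and $L=|\mathcal G|$. Let $M\in\mathbb R^{L\times n}$ have rows $m_g$, so that (2) reads $MP(s,a)=Q(s,a)$. A kernel is **$N$-local**, for $N\le n$, if each $P(s,a)$ has at most $N$ support points. These points are not known in advance.

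Following [1], $\hat Q$ is **$\varepsilon$-approximate** if $\|\hat Q(s,a)-Q(s,a)\|_1\le\varepsilon$ for all $s,a$. We build $\hat M$ from $\hat Q$ by the rule that builds $M$ from $Q$, and estimate the kernel by the linear program
$$
\hat P(s,a)\in\operatorname*{argmin}_{p\in\Delta(\mathcal S)}\|\hat Mp-\hat Q(s,a)\|_1 .
$$

**Theorem 1 (Finite MDPs).** *Fix a finite MDP with arbitrary termination functions. Suppose each goal has either a fixed policy with its ordinary values, or an $\alpha$-optimal policy ($\alpha\ge0$) with its regularised values.*

*(a) If $L\ge n-1$, then $\exists!P(Q)$ for Lebesgue-almost all rewards. If $L<n-1$ and some $P(s,a)$ has full support, uniqueness fails for all rewards.*

*(b) Let $P$ be $N$-local. If $L\ge N$, then for almost all rewards $P$ is the only $N$-local solution of (2). If $L<N<n$ and some $P(s,a)$ has exactly $N$ support points, this fails for all rewards.*

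*(c) Let $L\ge n-1$ and $\rho,\delta>0$. Take any base rewards and add independent $\mathcal N(0,\rho^2)$ noise to every entry. With probability at least $1-\delta$, for all $\varepsilon\ge0$, all $\varepsilon$-approximate $\hat Q$ and all $(s,a)$,*
$$
\|\hat P(s,a)-P(s,a)\|_1\le\frac{32\,n^2\sqrt{2\log 2n}}{(1-\gamma)\,\rho\,\delta}\,(1+\gamma|\mathcal A|)\,\varepsilon .
$$

The main gain is part (c). The corresponding bound in [1, §4.1] is $\|\hat M^+\|_1(1+\gamma|\mathcal A|)\varepsilon$, and it assumes that $\hat M$ has full rank. The two-room example shows that the rank can drop for an optimal agent with indicator goals. Our constant does not depend on the kernel, the base rewards or the temperature.

The difficulty is that noise in the reward also moves the policy, so the rows of $M$ are nonlinear functions of the noise. We handle this with an anti-concentration inequality for differences of convex functions.

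### 4.2 Continuous Space

Fix $\sigma>0$. As in [1], a point $g\in\mathbb R^d$ defines a **Gaussian goal** $r_g(s)=\exp(-\|s-g\|^2/2\sigma^2)$ or an **indicator goal** $r_g(s)=\mathbf 1[\|s-g\|<\sigma]$. We call two kernels **indistinguishable** if the agent has the same policy and the same $Q$-values in both, for *every* $g\in\mathbb R^d$. The following is our main result.

**Theorem 2 (Gaussian Goals).** *Fix any $\gamma\in(0,1)$ and $\sigma>0$, and consider an $\alpha$-optimal agent with Gaussian goals and either kind of values.*

*(a) Suppose that $\alpha>0$, that $\mathcal S$ lies in a half-space, and that the closure of $\mathcal G$ has positive Lebesgue measure. Then for every kernel and every goal-independent termination function, the Bellman family is determining. Hence $\exists!P(Q)$.*

*(b) Let $|\mathcal A|\ge2$ and $D\equiv1$. Suppose that $\alpha=0$ and $\mathcal S$ contains a line segment, or that $\alpha>0$ and $\mathcal S=\mathbb R^d$. Then there are two distinct indistinguishable kernels.*

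*In particular, let $\mathcal S$ be convex with more than one point, let $|\mathcal A|\ge2$ and $D\equiv1$, and let $\mathcal G$ have non-empty interior. Then $\exists!P(Q)$ holds for every kernel if and only if $\alpha>0$ and $\mathcal S\ne\mathbb R^d$.*

The last claim follows because a proper convex subset of $\mathbb R^d$ lies in a half-space.

Part (a) assumes no density or continuity of $P$. The goals may be a countable dense subset of a tiny ball, since distant goals enter the proof only through analytic continuation. The proof also applies to any measurable action space, with a reference probability measure in place of the uniform policy.

*Do indicator goals behave better?* For deterministic dynamics with termination upon arrival ($D_g=1-r_g$), they identify $P$ under any policy [1, §4.2]. This does not extend to stochastic dynamics.

**Theorem 3 (Indicator Goals).** *Fix any $\gamma\in(0,1)$ and an integer $k>1+1/\gamma$. Suppose $|\mathcal A|\ge k+1$, and that $\mathcal S$ contains $2k$ points at mutual distance at least $2\sigma$, as well as one further point. Use indicator goals, with no termination or with termination upon arrival. There is $\alpha_0>0$ such that, for every $\alpha\in[0,\alpha_0)$ and either kind of values, two distinct kernels are indistinguishable.*

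For $\gamma>1/2$, seven states and four actions suffice.

*What should a greedy agent be trained on?* It is enough to perturb one reward by small mixtures of the same goals.

**Theorem 4 (Perturbed Goals).** *Let $\mathcal S\subseteq\mathbb R^d$ be any Borel set. Let $(h_j)_{j\ge1}$ be Gaussian goals with centres dense in a non-empty open set, or indicator goals with centres dense in the open $\sigma$-neighbourhood of $\mathcal S$. Fix $\bar r\in\mathcal B$ and a summable sequence $\epsilon_j>0$. Draw an infinite i.i.d. sequence of rewards of the form*
$$
r_w=\bar r+\sum_j w_jh_j,\qquad w_j\sim\mathrm{Unif}[0,\epsilon_j]\ \text{independently}.
$$
*Almost surely, the regularised Bellman family of these rewards is determining, simultaneously for all kernels, all $\gamma\in(0,1)$, all $\alpha\ge0$ and all goal-independent termination functions.*

## 5 Related Work

**World models from agents.** The problem, the Bellman family, the reduction (3), extraction by linear programming and the idea of adding noise to rewards all come from Letcher et al. [1]. For finite spaces and spanning goals, they show that entropy-regularised policies give full rank at all but finitely many temperatures. Their Appendix C.5 gives a singular $M$ for a suboptimal policy at $\gamma=1/\sqrt2$. Their Appendix C.8 gives the counts $n-1$ and $2N-1$ for fixed policies.

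Adamczyk [5] recovers deterministic dynamics from values. Richens et al. [6] and Cifuentes [7] extract models from policies for multi-step goals. Batra [8] characterises the finite kernels that have the same optimal actions for all rewards, without observing values. To our knowledge, the conjecture of [1] has remained open.

**Random matrices and sparse recovery.** The row-by-row conditioning in Theorem 1(c) follows the smoothed analysis of Sankar, Spielman and Teng [9]. Anti-concentration is known for Gaussian maxima [10] and their differences [11]. Gaussian integration by parts is combined with convexity for this purpose in [12]. Our version applies that device to a difference of convex functions, whose gradient the Bellman equation keeps away from zero. Theorem 1(b) reflects the familiar gap between recovering one sparse vector and recovering all of them [13, §2.2].

**Other sources of ideas.** The graph in Theorem 3 is motivated by Leinster's example of a complete bipartite graph with a singular similarity matrix [14, Example 2.2.7]. Sending goals far away resembles identification at infinity in econometrics [15]. Proposition 3 uses a quantitative form of Wiener's local inversion argument [16, Ch. 9].

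## 6 Conclusion

An agent that adapts its policy to its goal can lose information that a fixed policy would have kept. For Gaussian goals on convex state spaces, we determined exactly when this can happen. Entropy regularisation prevents it on bounded spaces, and randomly perturbed rewards prevent it in general.

**Limitations.** The continuous results concern exact values and give no error rate. Our counterexamples are specially constructed, and we do not claim that they are typical. We do not settle indicator goals at large temperature, or Gaussian goals with goal-dependent termination. We report no experiments.

**Future Work.** Natural next steps are the optimal power of $n$ in Theorem 1(c), and a version of Theorem 4 with finitely many goals and an explicit rate.

## References

[1] A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, O. Richardson. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173, 2026.

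[2] C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

[3] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[4] P. Milgrom, I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

[5] J. Adamczyk. Inferring transition dynamics from value functions. arXiv:2501.09081, 2025.

[6] J. Richens, T. Everitt, D. Abel. General agents need world models. *ICML*, 2025.

[7] S. Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.

[8] N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

[9] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

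[10] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. arXiv:1301.4807, 2013.

[11] A. Belloni, E. X. Fang, S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

[12] Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214, 2026.

[13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[14] T. Leinster. The magnitude of metric spaces. *Documenta Mathematica*, 2013.

[15] G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*, 1986.

[16] W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[17] B. Buffoni, J. Toland. *Analytic Theory of Global Bifurcation*. Princeton, 2003.

[18] J. B. Conway. *Functions of One Complex Variable I*, 2nd ed. Springer, 1978.

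[19] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

## A Proofs for Freezing the Policy

**Proof of Lemma 1.** Let $q,q'\in\mathbb R^{\mathcal A}$, and let $\pi$ be the softmax or greedy distribution of $q$. Then
$$
\Lambda_\alpha(q')-\Lambda_\alpha(q)\ge\sum_a\pi_a(q'_a-q_a).
$$
This is immediate for $\alpha=0$. For $\alpha>0$, the left side equals $\alpha\log\sum_a\pi_ae^{(q'_a-q_a)/\alpha}$ and Jensen's inequality applies. Subtracting the two instances of (1) now gives
$$
(I-\gamma T^{\pi_r})\big(\Phi(r')-\Phi(r)\big)\ge r'-r .
$$
Apply the positive operator $H^{\pi_r}$. Finally, a function with a supporting affine function at every point is convex. ∎

**Proof of Lemma 2.** Lemma 1, applied to the pairs $(0,r)$ and $(r,0)$, gives
$$
H^{\pi_0}r\le\Phi(r)\le H^{\pi_r}r. \tag{4}
$$
Put $Q=P\Phi(r)$, so that $\|Q\|_\infty\le\|r\|_\infty/(1-\gamma)$. The density of $\pi_r$ with respect to $\pi_0$ is $\exp((Q-\Lambda_\alpha(Q))/\alpha)$. It differs from $1$ by at most $C_1\|r\|_\infty$, where $C_1=e^{2/(\alpha(1-\gamma))}$. Hence $\|T^{\pi_r}-T^{\pi_0}\|\le C_1\|r\|_\infty$. Since
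$$
H^{\pi_r}-H^{\pi_0}=\gamma H^{\pi_r}(T^{\pi_r}-T^{\pi_0})H^{\pi_0},
$$
the two ends of (4) differ by at most $C_1\|r\|_\infty^2/(1-\gamma)^2$. ∎

## B Proofs for Finite MDPs

For a goal with a fixed policy $\pi$, we set $\Phi=H^\pi$ and $\pi_r=\pi$, so that Lemma 1 holds with equality. Throughout this appendix,
$$
K=\frac{16\,n\sqrt{2\log 2n}}{(1-\gamma)\rho}.
$$

### B.1 Anti-Concentration

**Lemma 3.** *Let $\bar r,\eta\in\mathbb R^n$ with $\|\eta\|_1=1$, and let $\xi\sim\mathcal N(0,I_n)$. For every $t>0$,*
$$
\Pr\big(|\langle\eta,\Phi(\bar r+\rho\xi)\rangle|\le t\big)\le Kt .
$$

**Proof.** **(i) Gradients.** Let $\eta^\pm$ be the positive and negative parts of $\eta$. Define
$$
f^\pm(x)=\rho^{-1}\langle\eta^\pm,\Phi(\bar r+\rho x)\rangle,\qquad f=f^+-f^-,\qquad F=f^++f^- .
$$
The functions $f^\pm$ are convex and Lipschitz, so both are differentiable at almost every $x$. At such a point, Lemma 1 gives $\nabla f^\pm=(H^\pi)^\top\eta^\pm$, with the same policy $\pi=\pi_{\bar r+\rho x}$ for both signs. Thus $\|\nabla f\|_1$ and $\|\nabla F\|_1$ are at most $1/(1-\gamma)$.

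Moreover $\eta=(I-\gamma T^\pi)^\top\nabla f$, so $1\le2\|\nabla f\|_1$. Therefore
$$
\|\nabla f\|_2^2\ge\frac1{4n}\quad\text{almost everywhere}. \tag{5}
$$

**(ii) Integration by parts.** Put $u=t/\rho$. Choose a non-decreasing $C^1$ function $\chi$ with bounded derivative such that $\chi'=1$ on $[-u,u]$ and $|\chi|\le2u$.

Suppose first that $f^\pm$ are smooth with bounded second derivatives. Gaussian integration by parts gives
$$
\mathbb E\big[\chi'(f)\|\nabla f\|_2^2\big]=\mathbb E\big[\chi(f)(\xi\cdot\nabla f-\Delta f)\big],\qquad \mathbb E\,\Delta F=\mathbb E[\xi\cdot\nabla F].
$$
By convexity, $|\Delta f|\le\Delta F$. Using $\mathbb E\|\xi\|_\infty\le\sqrt{2\log2n}$, we obtain
$$
\mathbb E\big[\chi'(f)\|\nabla f\|_2^2\big]\le2u\big(\mathbb E|\xi\cdot\nabla f|+\mathbb E[\xi\cdot\nabla F]\big)\le\frac{4u\sqrt{2\log2n}}{1-\gamma}. \tag{6}
$$

In general, convolve $f^\pm$ with a smooth, compactly supported probability density. This preserves convexity and the upper bounds on the gradients, and it makes the second derivatives bounded. As the density shrinks to a point, the functions converge everywhere and their gradients converge almost everywhere. By dominated convergence, the outer inequality in (6) holds for $f$ itself.

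By (5), the left side of (6) is at least $\Pr(|f(\xi)|\le u)/4n$. This proves the claim. ∎

**Lemma 4.** *Draw the rewards as in Theorem 1(c), and fix a subspace $W\subseteq\mathbb R^n$ of dimension $k\le L$. Then $M$ is almost surely injective on $W$. With probability at least $1-\delta$,*
$$
\|\eta\|_1\le(kK/\delta)\,\|M\eta\|_1\qquad\text{for all }\eta\in W.
$$

**Proof.** The rows $m_1,\dots,m_k$ are independent, since each depends only on its own reward. For $i\le k$, condition on the first $i-1$ rows and pick a non-zero vector in their common kernel in $W$. By Lemma 3, $m_i$ almost surely does not annihilate it. So each row lowers the dimension of the kernel by one, which proves injectivity.

Let $\nu_i\in W$ be annihilated by all $m_j$ with $j\le k$ and $j\ne i$, normalised by $\|\nu_i\|_1=1$. Up to sign, it is determined by those rows. By Lemma 3 and a union bound, with probability at least $1-\delta$ we have $|\langle\nu_i,m_i\rangle|\ge\delta/(kK)$ for all $i$. By injectivity, every $\eta\in W$ satisfies
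$$
\eta=\sum_{i\le k}\frac{\langle\eta,m_i\rangle}{\langle\nu_i,m_i\rangle}\,\nu_i .
$$
Take norms. ∎

### B.2 Proof of Theorem 1

The law of the noisy rewards has the same null sets as Lebesgue measure. So the almost-sure statement of Lemma 4 holds for Lebesgue-almost all rewards. Let $W_0=\{\eta:\sum_s\eta(s)=0\}$, which has dimension $n-1$.

**Part (a).** The difference of two probability vectors lies in $W_0$. So Lemma 4 gives uniqueness when $L\ge n-1$.

If $L<n-1$, some non-zero $\eta\in W_0$ has $M\eta=0$. Adding a small multiple of $\eta$ to a row of full support gives a second solution of (2).

**Part (b).** For a row $p=P(s,a)$ and a set $X$ of $N$ states, let $W_{p,X}$ be the span of $\{\delta_x-p:x\in X\}$, where $\delta_x$ is the point mass at $x$. It has dimension at most $N$, and it contains $p'-p$ for every distribution $p'$ on $X$. There are finitely many such subspaces, and none depends on the rewards. For $L\ge N$, Lemma 4 makes $M$ injective on all of them, for almost all rewards. This gives uniqueness.

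Now let $L<N<n$. Take a row $p$ with exactly $N$ support points, and a state $x$ outside its support. The conditions $M\eta=0$ and $\eta\in W_0$ are at most $N$ linear equations. So they have a non-zero solution supported on $\operatorname{supp}p\cup\{x\}$, and we choose its sign so that $\eta(x)\ge0$. Then $\eta$ has negative entries, all in $\operatorname{supp}p$.

Increase $t$ from zero until one of these entries of $p+t\eta$ first vanishes. The result is a different distribution with at most $N$ support points and the same image under $M$.

**Part (c).** Both $\Lambda_\alpha$ and averaging under a fixed policy are $1$-Lipschitz in the supremum norm. Hence for every state $s$,
$$
\sum_g|\hat m_g(s)-m_g(s)|\le\gamma\sum_g\sum_a|\hat Q_g(s,a)-Q_g(s,a)|\le\gamma|\mathcal A|\varepsilon .
$$
Fix $(s,a)$ and put $\varepsilon'=(1+\gamma|\mathcal A|)\varepsilon$. For every distribution $p$, the residuals $\hat Mp-\hat Q(s,a)$ and $Mp-Q(s,a)$ differ by at most $\varepsilon'$ in $\ell_1$.

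The second residual vanishes at $P(s,a)$. By minimality, the first has norm at most $\varepsilon'$ at $\hat P(s,a)$. Therefore $\|M(\hat P(s,a)-P(s,a))\|_1\le2\varepsilon'$. On the event of Lemma 4 for $W_0$, the error is at most $2nK\varepsilon'/\delta$, as claimed. ∎

## C Proofs for Continuous MDPs

The standard facts (F1)–(F5) and Lemma 5 are stated in Appendix C.5. We write $\varphi(x)=e^{-\|x\|^2/2\sigma^2}$, and $C$ denotes a constant that may change between lines.

### C.1 Proof of Theorem 2(a) (Regularised Agents)

Let $\eta$ be a finite signed measure with $\langle\eta,m_g\rangle=0$ for all $g\in\mathcal G$. The formulas of Section 2 define $m_g$ for every $g\in\mathbb R^d$.

**(i) Continuation to all goals.** The map $g\mapsto r_g\in\mathcal B$ is real-analytic. Indeed, $r_g(s)$ extends to an entire function of $g\in\mathbb C^d$, bounded by $e^{d/2}$ when all $|\operatorname{Im}g_i|\le\sigma$. By Cauchy's estimates, its Taylor series about a real point converges near that point, uniformly in $s$.

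Next consider
$$
F(m,r)=m-r-\gamma D\Lambda_\alpha(Pm)
$$
on $\mathcal B\times\mathcal B$. It is built from bounded linear maps, the exponential, and the logarithm of functions with positive infimum. These are analytic operations on Banach algebras of bounded functions, so $F$ is analytic. At $(\Phi(r),r)$ we have $\partial_mF=I-\gamma T^{\pi_r}$, which is invertible. By (F1) and uniqueness in (1), $\Phi$ is analytic.

The density of $\pi_r$ is then analytic in $r$, and so are $T^{\pi_r}$ and $H^{\pi_r}$. For either kind of values, $g\mapsto\langle\eta,m_g\rangle$ is therefore real-analytic on $\mathbb R^d$. It vanishes on the closure of $\mathcal G$, which has positive measure, so it vanishes everywhere.

**(ii) Distant goals.** After a translation, we may assume $s\cdot e\le0$ on $\mathcal S$ for a unit vector $e$. Fix $y\perp e$. For real $t$,
$$
r_{y+te}(s)=e^{-t^2/2\sigma^2}\,e^{t\,s\cdot e/\sigma^2}\,r_y(s).
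$$
In particular, $\|r_{y+te}\|_\infty\le e^{-t^2/2\sigma^2}$ for $t\ge0$. With $\eta^{\pi_0}$ as in (3), define
$$
Z(z)=\int e^{z\,s\cdot e/\sigma^2}\,r_y(s)\,\eta^{\pi_0}(ds).
$$
This function is entire, because $r_y(s)\le e^{-(s\cdot e)^2/2\sigma^2}$. On $\operatorname{Re}z\ge0$ it is bounded by the total variation $A$ of $\eta^{\pi_0}$.

For $t\ge0$, step (i) and Lemma 2 give
$$
e^{-t^2/2\sigma^2}|Z(t)|=\big|\langle\eta,\;H^{\pi_0}r_{y+te}-m_{y+te}\rangle\big|\le Ce^{-t^2/\sigma^2}.
$$
Hence $|Z(t)|\le Ce^{-t^2/2\sigma^2}$ on the positive real axis.

**(iii) The decay forces $Z=0$.** Fix $b>0$. On the right half-plane, $|e^{bz}Z(z)|\le Ae^{b|z|}$. The function $e^{bz}Z(z)$ is bounded on the imaginary axis and, by (ii), on the positive real axis. By (F2) on each of the two quadrants, it is bounded on the right half-plane.

By (F2) on the half-plane, it is then bounded by $A$, its bound on the imaginary axis. So $|Z(t)|\le Ae^{-bt}$ for all $t,b>0$. Letting $b\to\infty$ shows that $Z$ vanishes on the positive axis, and hence on $\mathbb C$.

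Since $y\perp e$ was arbitrary, $\langle\eta^{\pi_0},r_g\rangle=0$ for every $g\in\mathbb R^d$. Now (F5) gives $\eta^{\pi_0}=0$, and (3) gives $\eta=0$. ∎

### C.2 Proof of Theorem 2(b) (Gaussian Counterexamples)

The idea is to make the benefit of choosing an action cancel the immediate reward. Proposition 1 reduces this to an integral representation of the reward. Propositions 2 and 3 construct the representation in the two cases of the theorem.

A **switch** is a pair $(p,\kappa)$, where $p$ is a finitely supported distribution on $\mathcal S$ and $\kappa$ is a signed measure with $\kappa(\mathcal S)=0$ and $|\kappa|\le p$. We install a switch at a state $x$ by letting two actions lead to the distributions $p\pm(1-\gamma)\kappa$, and all other actions lead to $p$.

An absorbing state $z$ has $m_g(z)=r_g(z)/(1-\gamma)$. Suppose the support of $p$ is absorbing. Then the action values at $x$ equal $\langle p,r_g\rangle/(1-\gamma)$, plus $\pm\langle\kappa,r_g\rangle$ for the two special actions. Hence
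$$
m_g(x)=r_g(x)+\gamma\langle p,m_g\rangle+\gamma\Psi(\langle\kappa,r_g\rangle). \tag{7}
$$
Here $\Psi(y)=|y|$ if $\alpha=0$. If $\alpha>0$, put
$$
\Psi_\alpha(y)=\alpha\log\frac{2\cosh(y/\alpha)+|\mathcal A|-2}{|\mathcal A|}.
$$
Then $\Psi=\Psi_\alpha$ for regularised values, and $\Psi(y)=y\Psi_\alpha'(y)$ for ordinary values. In both of these cases $\Psi$ is even and analytic, with $\Psi(0)=0$ and $\Psi''(0)>0$.

**Proposition 1 (Cancellation).** *Let $J\subseteq\mathcal S$ be a compact segment and $U\subset J$ a Cantor set of length zero. Let $(\Omega,\lambda)$ be a $\sigma$-finite standard Borel space, and let $(p_\omega,\kappa_\omega)$ be a measurable family of switches with $p_\omega(U)=0$ for $\lambda$-almost all $\omega$. For $f\in L^1(\lambda)$, write*
$$
(\mathcal If)(g)=\int\Psi(\langle\kappa_\omega,r_g\rangle)\,f(\omega)\,\lambda(d\omega).
$$
*Suppose there is a continuous map $x\mapsto q_x$ from $J$ to $L^1(\lambda)$ such that the functions $g\mapsto r_g(x)-(\mathcal Iq_x)(g)$, for $x\in J$, span a finite-dimensional space $E$. Then two distinct kernels are indistinguishable.*

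**Proof.** **(i) The kernel.** Discard a null set so that $p_\omega(U)=0$ for all $\omega$. Fix $o\in U$. By (F4), there is a Borel embedding $u:\Omega\to U\setminus\{o\}$. Install the switch $(p_\omega,\kappa_\omega)$ at $u(\omega)$, and make all other states absorbing. No other state leads to $o$.

**(ii) Candidate measures.** Take $f\in L^1(\lambda)$ and a finitely supported signed measure $\nu$ on $J\setminus U$. Let $\mu_f$ be the image of $f\lambda$ under $u$, and set
$$
\eta=\mu_f+(1-\gamma)\nu-\gamma\int p_\omega f(\omega)\,\lambda(d\omega).
$$
This measure is carried by $\mathcal S\setminus\{o\}$. Its restriction to $U$ is $\mu_f$, and it equals $(1-\gamma)\nu$ when $f=0$. So $\eta\ne0$ whenever $(f,\nu)\ne0$. By (7),
$$
\langle\eta,m_g\rangle=\langle\mu_f+\nu,r_g\rangle+\gamma(\mathcal If)(g).
$$

For a finite signed measure $\zeta$ on $J$, define the Bochner integral $\mathcal K\zeta=\int q_x\,\zeta(dx)$. The function $g\mapsto\langle\zeta,r_g\rangle-(\mathcal I\mathcal K\zeta)(g)$ is a pointwise integral of elements of $E$. It lies in $E$, because finitely many point evaluations serve as coordinates on $E$. Therefore
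$$
\langle\eta,m_g\rangle=e_{f,\nu}(g)+\mathcal I\big(\gamma f+\mathcal K\mu_f+\mathcal K\nu\big)(g), \tag{8}
$$
where $e_{f,\nu}\in E$ depends linearly on $(f,\nu)$.

**(iii) Counting dimensions.** The map $\mathcal K$ sends measures of total variation at most one into the closed convex hull of the compact set $\{0\}\cup\{\pm q_x:x\in J\}$. By (F3), the operator $f\mapsto\mathcal K\mu_f$ is compact, and the range of $f\mapsto\gamma f+\mathcal K\mu_f$ has finite codimension in $L^1(\lambda)$.

The measures $\nu$ form an infinite-dimensional space. So those with $\mathcal K\nu$ in this range also form an infinite-dimensional space, and therefore so do the solutions $(f,\nu)$ of
$$
\gamma f+\mathcal K\mu_f+\mathcal K\nu=0 .
$$
The further requirements $e_{f,\nu}=0$ and $\eta(\mathcal S)=0$ are finitely many linear conditions. Some non-zero solution meets them. By (8), its measure $\eta$ annihilates every $m_g$, and Lemma 5 applies. ∎

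**Proposition 2 (Greedy Agents).** *The hypothesis of Proposition 1 holds if $\alpha=0$ and $\mathcal S$ contains a segment.*

**Proof.** **(i) Switches on four states.** Write the segment as $s_z=s_0+zv$, with $v\ne0$ and $z\in[-3,3]$. Let $J=\{s_z:|z|\le1/2\}$, and take any $U\subset J$ as in Proposition 1. We have
$$
r_g(s_z)=r_g(s_0)\,w(z)\,e^{tz},\qquad w(z)=e^{-z^2\|v\|^2/2\sigma^2},\qquad t=\frac{v\cdot(g-s_0)}{\sigma^2}.
$$
Put $c=\frac12(1+w(1)/w(3))>1$. The function $b(t)=\cosh2t-c$ has exactly two real zeros $\pm t_0$, both simple. The measures
$$
\kappa_\pm=\frac{\delta_{s_{\pm3}}}{2w(3)}+\frac{\delta_{s_{\mp1}}}{2w(1)}-\frac{c\,\delta_{s_{\pm1}}}{w(1)}
$$
have total mass zero, and $\langle\kappa_\pm,r_g\rangle=r_g(s_0)\,b(t)\,e^{\pm t}$.

Let $\Omega=\mathbb R$ with Lebesgue measure, and let $p$ be uniform on $\{s_{\pm1},s_{\pm3}\}$. Define
$$
\kappa_\omega=\epsilon\,\frac{e^{-\omega}\kappa_+-e^{\omega}\kappa_-}{2\cosh\omega},\qquad\text{so that}\qquad\langle\kappa_\omega,r_g\rangle=\epsilon\,r_g(s_0)\,b(t)\,\frac{\sinh(t-\omega)}{\cosh\omega}.
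$$
For a small fixed $\epsilon>0$, every $(p,\kappa_\omega)$ is a switch. Also $p(J)=0$.

**(ii) Dividing by $|b|$.** Fix a smooth compactly supported $\chi$ equal to $1$ near $\pm t_0$. Let $R_z$ be the polynomial of degree at most $5$ that matches $t\mapsto e^{tz}$ and its first two derivatives at both $\pm t_0$. Its coefficients are smooth in $z$.

The quotient $(e^{tz}-\chi(t)R_z(t))/b(t)$ extends smoothly to all $(z,t)$, and it vanishes together with its first $t$-derivative at $\pm t_0$. Hence
$$
h_z(t)=\frac{e^{tz}-\chi(t)R_z(t)}{|b(t)|}
$$
is $C^1$ in $t$, with locally Lipschitz derivative. For large $|t|$ it equals $e^{tz}/b(t)$. So for $|z|\le1/2$ and $t\ne\pm t_0$,
$$
|h_z(t)|+|h_z'(t)|+|h_z''(t)|\le Ce^{-3|t|/2}. \tag{9}
$$

**(iii) The representation.** Integrating by parts twice on each side of $\omega=t$ gives
$$
h_z(t)=\frac12\int_{\mathbb R}|\sinh(t-\omega)|\,(h_z''-h_z)(\omega)\,d\omega .
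$$
The boundary terms at infinity vanish by (9). Set
$$
q_{s_z}(\omega)=\frac{w(z)\cosh\omega}{2\epsilon}\,(h_z''-h_z)(\omega).
$$
This is continuous in $z$ for $\omega\ne\pm t_0$, and it is bounded by $Ce^{-|\omega|/2}$. So $z\mapsto q_{s_z}$ is continuous into $L^1$. Finally,
$$
r_g(s_z)-(\mathcal Iq_{s_z})(g)=r_g(s_0)\,w(z)\big(e^{tz}-|b(t)|h_z(t)\big)=r_g(s_0)\,w(z)\,\chi(t)R_z(t).
$$
These functions lie in the span of the six functions $g\mapsto r_g(s_0)\chi(t)t^i$, $0\le i\le5$. ∎

**Proposition 3 (The Whole Space).** *The hypothesis of Proposition 1 holds, with $E=\{0\}$, if $\alpha>0$ and $\mathcal S=\mathbb R^d$.*

**Proof.** We first approximate the narrower Gaussian $\psi=\varphi^2$ by switches, and then build $\varphi$ one frequency band at a time.

**(i) Approximating $\psi$.** Fix $v\ne0$. Put $a_i(g)=r_g(iv)$ and $c=e^{-\|v\|^2/4\sigma^2}<1$. Then
$$
a_i(g)a_j(g)=c^{(i-j)^2}\,\psi\big(g-\tfrac{i+j}2v\big).
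$$
Expanding the squares gives
$$
(a_1-a_0)^2+(a_0-a_{-1})^2+2c\,(a_{1/2}-a_{-1/2})^2-(a_1-a_{-1})^2=2(1-c^2)^2\,\psi. \tag{10}
$$
Write $\Psi(y)=b_2y^2+b_4y^4+O(y^6)$, where $b_2>0$. For $|y|\le1$ and $0<\epsilon\le1/2$,
$$
\frac{16\,\Psi(\epsilon y/2)-\Psi(\epsilon y)}{3b_2\epsilon^2}=y^2+O(\epsilon^4y^6).
$$
Apply this to the four differences in (10), which are integrable and bounded by $1$. We obtain
$$
k_\epsilon(g)=\sum_{i=1}^8c_{\epsilon,i}\,\Psi(\langle\kappa_{\epsilon,i},r_g\rangle),\qquad\sum_i|c_{\epsilon,i}|\le C\epsilon^{-2},\qquad\|k_\epsilon-\psi\|_{L^1}\le C\epsilon^4. \tag{11}
$$
Each $\kappa_{\epsilon,i}$ has the form $\epsilon'(\delta_x-\delta_{x'})$ with $0<\epsilon'\le1/2$. So it forms a switch with $p_{\epsilon,i}=(\delta_x+\delta_{x'})/2$.

**(ii) Frequency bands.** Up to positive constants, $\hat\varphi(\xi)=e^{-\sigma^2\|\xi\|^2/2}$ and $\hat\psi(\xi)=e^{-\sigma^2\|\xi\|^2/4}$. Choose $\chi,\tilde\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\xi-j)=1$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. Define $\varphi_j$ and $v_j$ by
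$$
\hat\varphi_j=\chi(\cdot-j)\,\hat\varphi,\qquad\hat v_j=\tilde\chi(\cdot-j)/\hat\psi .
$$
If $\hat h$ is smooth and supported in a translate of a fixed compact set, integration by parts gives $\|h\|_{L^1}\le C\|\hat h\|_{C^{d+1}}$. Hence
$$
\|\varphi_j\|_{L^1}\le e^{-\sigma^2\|j\|^2/2+C(1+\|j\|)},\qquad\|v_j\|_{L^1}\le B_j:=e^{\sigma^2\|j\|^2/4+C(1+\|j\|)} .
$$

Take $\epsilon_j=c_0B_j^{-1/4}$ and put $e_j=v_j*(\psi-k_{\epsilon_j})$. By (11), we can choose $c_0\in(0,1/2]$ so that $\|e_j\|_{L^1}\le1/2$ for all $j$. Set
$$
f_j=\sum_{l\ge0}\varphi_j*v_j*e_j^{*l},\qquad\text{so that}\qquad\|f_j\|_{L^1}\le2B_j\|\varphi_j\|_{L^1}.
$$
On the support of $\hat\varphi_j$ we have $1-\hat e_j=\hat v_j\hat k_{\epsilon_j}$. It follows that $k_{\epsilon_j}*f_j=\varphi_j$. Since $\frac32\cdot\frac14<\frac12$,
$$
\sum_j\epsilon_j^{-2}\|f_j\|_{L^1}\le C\sum_jB_j^{3/2}\|\varphi_j\|_{L^1}<\infty. \tag{12}
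$$

Thus $\varphi=\sum_jk_{\epsilon_j}*f_j$ in $L^1$. The terms are continuous, and the series converges uniformly by (11) and (12). So the identity holds at every point. Since $\varphi$ and $k_\epsilon$ are real, we may replace each $f_j$ by its real part.

**(iii) The representation.** Let $\Omega=\mathbb Z^d\times\{1,\dots,8\}\times\mathbb R^d$, with counting measure times Lebesgue measure. To $\omega=(j,i,\tau)$, assign the switch $(p_{\epsilon_j,i},\kappa_{\epsilon_j,i})$ translated by $\tau$. Take any $J$ and $U$ as in Proposition 1. Since $U$ is Lebesgue-null, $p_\omega(U)=0$ for almost all $\omega$. Define
$$
q_x(j,i,\tau)=c_{\epsilon_j,i}\,f_j(\tau-x).
$$
By (11), (12) and the continuity of translation in $L^1$, the map $x\mapsto q_x$ is continuous into $L^1(\lambda)$. Finally,
$$
(\mathcal Iq_x)(g)=\sum_j(k_{\epsilon_j}*f_j)(g-x)=\varphi(g-x)=r_g(x).\qquad∎
$$

Propositions 1–3 together prove Theorem 2(b).

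### C.3 Proof of Theorem 3 (Indicator Goals)

**(i) Two rooms.** Name the separated points $x_1,\dots,x_k,y_1,\dots,y_k$, and call the further point $o$. Fix $\theta\in[0,1]$. For $i\le k$, action $i$ moves any $x_j$ to $y_i$, and any $y_j$ to $x_i$, with probability $\theta$. Otherwise the agent stays in place. The remaining actions always stay, and all other states are absorbing.

Let $\eta=\sum_i(\delta_{x_i}-\delta_{y_i})$. An open ball of radius $\sigma$ contains at most one of the $2k$ points. If the ball around $g$ contains none, then $m_g$ vanishes on all of them.

The dynamics are invariant under permuting either room, with actions relabelled, and under swapping the rooms. So for all other goals, $\langle\eta,m_g\rangle=\pm F_\alpha(\theta)$, where $F_\alpha(\theta)$ is its value at $g=x_1$. By Lemma 5, it suffices to find a zero of $F_\alpha$.

**(ii) Greedy agents.** Let $g=x_1$. Put $c=1$ with termination and $c=1/(1-\gamma)$ without it, and let $\beta=\gamma\theta/(1-\gamma+\gamma\theta)$. Substitution in (1) verifies that
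$$
m_g(x_1)=c,\qquad m_g(y_i)=\beta c,\qquad m_g(x_j)=\beta^2c\quad(j\ne1).
$$
Hence
$$
F_0(\theta)=c\big(1+(k-1)\beta^2-k\beta\big)=c\,(1-\beta)\big(1-(k-1)\beta\big).
$$
This is positive at $\theta=0$. It is negative at $\theta=1$, where $\beta=\gamma>1/(k-1)$. So $F_0$ has a zero.

**(iii) Small temperatures.** Since $|\Lambda_\alpha-\Lambda_0|\le\alpha\log|\mathcal A|$, contraction gives
$$
\|\Phi_\alpha(r)-\Phi_0(r)\|_\infty\le\frac{\gamma\alpha\log|\mathcal A|}{1-\gamma}.
$$
By (4) and the optimality of $\Phi_0$, we also have $\Phi_\alpha(r)\le H^{\pi_r}r\le\Phi_0(r)$. So for either kind of values, $F_\alpha\to F_0$ uniformly as $\alpha\to0$. In particular, $F_\alpha(0)>0>F_\alpha(1)$ for small $\alpha$.

For $\alpha>0$, the fixed point of (1), its softmax policy and the resolvent of that policy are continuous in $\theta$. The intermediate value theorem gives a zero of $F_\alpha$. ∎

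### C.4 Proof of Theorem 4 (Perturbed Goals)

**(i) The family $(h_j)$ is determining.** For Gaussian goals this follows from (F5).

For indicator goals, suppose a finite signed measure $\zeta$ annihilates every $h_j$. Let $\mathbf 1_\sigma$ be the indicator of the open $\sigma$-ball at the origin. The function $\zeta*\mathbf 1_\sigma$ is continuous at each $g$ whose sphere of radius $\sigma$ is $|\zeta|$-null, and by Fubini's theorem this covers almost every $g$. It vanishes on a dense subset of the open $\sigma$-neighbourhood of $\mathcal S$, and everywhere outside that neighbourhood. So it vanishes almost everywhere, and $\hat\zeta\cdot\hat{\mathbf 1}_\sigma=0$.

The second factor is a non-zero analytic function, so it is non-zero on a dense set. Since $\hat\zeta$ is continuous, $\hat\zeta=0$ and hence $\zeta=0$.

**(ii) The good event.** The cube $W=\prod_j[0,\epsilon_j]$ is compact in $\ell_1$, and each non-empty relatively open subset has positive probability. So the sampled vectors $w$ are almost surely dense in $W$. This event does not involve the MDP, and we assume that it holds.

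**(iii) Freezing the policy.** Fix any kernel, $\gamma$, $\alpha$ and goal-independent $D$. Suppose $\eta$ annihilates $\Phi(r_w)$ for every sampled $w$, and let $\eta=\eta^+-\eta^-$ be its Jordan decomposition. The functions
$$
f^\pm(w)=\langle\eta^\pm,\Phi(r_w)\rangle
$$
are convex and Lipschitz on $\ell_1$. By density, they agree on $W$.

For each $j$, consider the set where $f^+$ or $f^-$ has unequal one-sided derivatives in $w_j$. It is Borel, and by convexity it meets each line parallel to the $j$-th axis in a countable set. By Fubini's theorem, it is null for the product measure on $W$. Hence there is a single point $w$, with $0<w_j<\epsilon_j$ for all $j$, at which every partial derivative of $f^\pm$ exists.

Put $\pi=\pi_{r_w}$. By Lemma 1,
$$
\partial_jf^\pm(w)=\langle\eta^\pm,H^\pi h_j\rangle .
$$
Since $f^+=f^-$ on $W$, these two derivatives are equal. Thus $\langle\eta^\pi,h_j\rangle=0$ for all $j$. Step (i) gives $\eta^\pi=0$, and (3) gives $\eta=0$. ∎

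### C.5 Supporting Results

**Lemma 5 (Hidden Row).** *Suppose a kernel never moves from $\mathcal S\setminus\{o\}$ to $o$. Suppose also that a non-zero finite signed measure $\eta$ on $\mathcal S\setminus\{o\}$ has total mass zero and annihilates $m_g$ for every $g\in\mathbb R^d$. Then two distinct kernels are indistinguishable.*

**Proof.** The Jordan parts $\eta^\pm$ are distinct and have the same positive mass. Define $P^\pm$ by letting every action at $o$ lead to $\eta^\pm/\eta^+(\mathcal S)$, and keeping all other rows.

The set $\mathcal S\setminus\{o\}$ is closed under the dynamics, so the values and the policy there are unchanged. At $o$, all actions are identical, so the policy is uniform under both kernels. The action values at $o$ are $\langle\eta^\pm,m_g\rangle/\eta^+(\mathcal S)$, and these agree. ∎

We used the following published results.

- **(F1) Analytic implicit function theorem** [17, Ch. 4]. Let $F$ be a real-analytic map between Banach spaces, with $F(m_0,r_0)=0$ and $\partial_mF(m_0,r_0)$ invertible. Near $(m_0,r_0)$, the zeros of $F$ form the graph of an analytic function of $r$.
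- **(F2) Phragmén–Lindelöf** [18, §VI.4]. Let $f$ be holomorphic on a sector of opening $\pi/a$, with $a\ge1$, and continuous on its closure. Suppose $|f(z)|\le C\exp(|z|^{a'})$ for some $a'<a$. If $|f|\le A$ on the boundary, then $|f|\le A$ on the sector.
- **(F3) Compactness** [16, Chs. 3–4]. In a Banach space, the closed convex hull of a compact set is compact. If $\mathcal K$ is a compact operator on the space and $\gamma\ne0$, then the range of $\gamma I+\mathcal K$ has finite codimension.
- **(F4) Borel embedding** [19, §15]. Every standard Borel space is Borel isomorphic to a Borel subset of any given uncountable standard Borel space.
- **(F5) Gaussian convolution** [1, Appendix D.5]. For a finite signed measure $\zeta$ on $\mathbb R^d$, the function $\zeta*\varphi$ is real-analytic, and it vanishes identically only if $\zeta=0$.
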